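# Accuracy of polynomial-size upper bounds for a competitive facility location problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Bilevel programming problem; Competitive location; Upper bound; Treewidth; Polynomial hierarchy

## Abstract

We study upper bounds for the Leader's profit in the competitive facility location problem with fixed costs and a noncooperative Follower. Beresnev (2013) obtained such a bound as the value of an integer program of polynomial size. We determine how accurate bounds of this kind can be. For arbitrary data we give a bound that never exceeds Beresnev's. When profits are monotone in the consumers' preferences, its error is at most the Follower's fixed cost, and on networks of bounded treewidth another polynomial-size program is exact. Suppose next that profits do not depend on the facility and the Follower's finite costs have bounded ratio. On networks excluding a fixed minor, the error can then be reduced to any fixed positive fraction of the Follower's fixed cost, if it is measured against a Follower whose costs are multiplied by a fixed $\lambda>1$. For such profits and costs, and assuming $\mathrm{NP}\ne\mathrm{coNP}$, we find the infimum of the attainable fractions for every minor-closed class of networks and every $\lambda\ge1$. It is always 0 or 1.

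## 1. Introduction

We consider a market in which two firms open facilities in turn, paying a fixed cost for each. Every consumer ranks the possible facilities and goes to the firm owning the best open one. The first firm, the Leader, wants the largest profit that remains after the second firm, the Follower, has maximized its own. If the Follower has several optimal replies, it takes one that is worst for the Leader.

Exact methods for this problem depend on upper bounds for the Leader's profit when some of the Leader's variables are fixed. Beresnev [1, Theorem 1], extending [2], obtained a bound $B(y)$ from a single-level *estimational problem* of polynomial size. Beresnev and Melnikov [3] later introduced an exponential family of valid inequalities and a cut generation scheme that reaches the optimum; see also [4]. For a related budgeted model with proportional choice, see [5]. The problem is $\Sigma_2^P$-hard [6]. We know of no earlier guarantee on the accuracy of a polynomial-size estimational problem for it.

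In this paper we strengthen the theorem of [1] and find the limit of all such strengthenings. Call profits *monotone* if a more preferred facility never earns less from a consumer, and *linear* if all facilities earn the same from that consumer. We construct three estimational problems of polynomial size.

- The first is defined for all data and its value never exceeds $B(y)$. For monotone profits, its error is at most the fixed cost paid by the Follower (Theorem 1).
- The second has no error for monotone profits on networks of bounded treewidth (Theorem 2). No cut generation or branching outside the program is then needed.
- The third applies to linear profits on networks excluding a fixed minor, with finite Follower's costs of bounded ratio. Measured against a Follower whose costs are multiplied by a fixed $\lambda>1$, its error is an arbitrarily small fixed fraction of the Follower's fixed cost (Theorem 3).

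We then prove matching lower bounds. For linear profits and a bounded cost ratio, and unless $\mathrm{NP}=\mathrm{coNP}$, the infimum of the attainable fractions is as follows (Theorem 6).

| Minor-closed class of networks | $\lambda=1$ | $\lambda>1$ |
|---|---|---|
| bounded treewidth | 0 | 0 |
| unbounded treewidth, not all graphs | 1 | 0 |
| all graphs | 1 | 1 |

In each case with value 1, the first estimational problem is optimal. On planar networks with $\lambda=1$, even solving polynomially many integer programs cannot improve its constant, unless the polynomial hierarchy collapses (Theorem 4).

Several ingredients are known. Testing whether the Follower could profitably open one more facility is the idea behind [1], and relaxations with a locally optimal follower are studied in [7]. What is new here is the accuracy of these tests and its optimality. Section 4.1 combines dynamic programming for location on tree-like graphs [8] with its linear programming form [9]; compare the bilevel value networks of [10]. Section 4.2 uses the separator analysis of local search from [11,12]. The reductions build on [13] and [14,15].

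The paper has six sections. Section 2 states the problem and the bound of [1]. Section 3 treats arbitrary data and Section 4 treats networks. Section 5 contains the lower bounds and the classification, and Section 6 concludes.

## 2. The competitive facility location problem

### 2.1. The model

Let $I=\{1,\dots,m\}$ be the set of facilities and $J=\{1,\dots,n\}$ the set of consumers. Consumer $j$ has a linear order $\succ_j$ on $I$. Facility $i$ earns $p_{ij}$ from consumer $j$, and opening it costs the Leader $f_i$ and the Follower $g_i$. All data are nonnegative integers, except that a cost may be infinite, in which case that side never opens the facility. We write $f(X)$ and $g(Z)$ for total costs.

Add a fictitious facility $0$, last in every order, with $p_{0j}=0$. Let $i_j(X)$ be the best element of $X\cup\{0\}$ for $j$, and put
$$N_j(X)=\{k\in I\mid k\succ_j i_j(X)\}.$$
If the Leader opens $X$ and the Follower opens $Z$, then $j$ is *captured* when $Z\cap N_j(X)\neq\emptyset$. As in [1], the Leader's revenue and the two profits are
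$$R(X,Z)=\sum_{j\text{ not captured}}p_{i_j(X)j},\qquad L(X,Z)=R(X,Z)-f(X),$$
$$F(X,Z)=\sum_{j\text{ captured}}\ \max_{k\in Z\cap N_j(X)}p_{kj}-g(Z).$$

Profits are *monotone* if $k\succ_j i$ implies $p_{kj}\ge p_{ij}$. They are *linear* if $p_{ij}=b_j$ for all $i\in I$; we then call $b_j$ the weight of $j$.

A *network* is a connected graph $G=(V,E)$ with positive rational edge lengths. Facilities occupy distinct vertices and consumers occupy arbitrary vertices. Consumers rank facilities by shortest-path distance $d$, breaking ties by smaller index. The test problems of [1] are network problems with linear profits.

### 2.2. Optimal solutions and upper bounds

A *reply* to $X$ is a set $Z$ maximizing $F(X,Z)$. It is *noncooperative* if it minimizes $R(X,Z)$ among the replies. For $\lambda\ge1$, a *$\lambda$-reply* is a reply in the problem with $g$ replaced by $\lambda g$.

A partial solution $y$ specifies disjoint sets $I^1$ and $I^0$ of facilities that the Leader must and must not open. Its *extensions* are the sets $X$ of finite cost that respect these choices; we assume one exists. Let $L^*_\lambda(y)$ be the maximum of $L(X,Z)$ over extensions $X$ and noncooperative $\lambda$-replies $Z$. The quantity to be bounded is $L^*(y)=L_1^*(y)$.

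We recall the bound of [1]. For a consumer $j$ and a facility $i$, put
$$N(i)=\{k\mid k\succ_j i\},\qquad J(k,i)=\{j'\mid k\in N_{j'}(I^1\cup\{i\})\subseteq N(i)\}.$$
Let $I_j$ consist of those $i\in I\setminus I^0$ for which $N(i)\cap I^1=\emptyset$ and
$$\sum_{j'\in J(k,i)}p_{kj'}<g_k\quad\text{for all }k\in N(i).$$
Theorem 1 of [1] states that
$$L^*(y)\le B(y):=\max_{X}\Big\{\sum_{j:\ i_j(X)\in I_j}p_{i_j(X)j}-f(X)\Big\},$$
where $X$ ranges over the extensions of $y$.

Call an upper bound $H(y)\ge L^*(y)$ *compact* if it is the optimal value of a mixed-integer linear maximization problem constructed in polynomial time. The bound $B$ is compact. For any compact bound, deciding whether $H(y)$ reaches a given rational number is in NP.

We say that $H$ has *error $\alpha$ at level $\lambda$* if, in every instance considered,
$$H(y)\le L(X,Z)+\alpha g(Z)\tag{1}$$
for some extension $X$ and a noncooperative $\lambda$-reply $Z$ to $X$. Put $M=\sum_j\max_i p_{ij}$. A $\lambda$-reply does at least as well as the empty set, so $\lambda g(Z)\le M$. Hence (1) implies
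$$L^*(y)\le H(y)\le L^*_\lambda(y)+\alpha M/\lambda.\tag{2}$$
Our upper bounds satisfy (1), while our lower bounds apply even to the weaker requirement (2).

### 2.3. The list of notation

- $i_j(X)$: the best facility of $X\cup\{0\}$ for consumer $j$
- $N_j(X)$: the facilities that capture $j$ against $X$
- $R$, $L$, $F$: the Leader's revenue, the Leader's profit and the Follower's profit
- $M$: the largest possible total revenue
- $L_\lambda^*(y)$: the Leader's optimum when the Follower's costs are $\lambda g$
- $B(y)$: the bound of [1]

## 3. An upper bound for arbitrary data

### 3.1. The estimational problem

Let $x_i$ and $z_i$ be the indicator variables of $X$ and $Z$, with $x_0=z_0=1$. Introduce $(0,1)$-variables $s_{ikj}$, for $i,k\in I\cup\{0\}$ and $j\in J$, subject to
$$\sum_{i,k}s_{ikj}=1,\quad s_{ikj}\le x_i,\quad s_{ikj}\le z_k,\quad s_{ikj}\le1-x_l\ \ (l\succ_j i),\quad s_{ikj}\le 1-z_l\ \ (l\succ_j k).\tag{3}$$
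Then $s_{ikj}=1$ exactly when $i=i_j(X)$ and $k=i_j(Z)$. So every function of the pair $(i_j(X),i_j(Z))$ is linear in these variables. In particular $L$ is linear, and so is $F$ when profits are monotone.

For $k\in I$, let $K_k$ be the set of consumers $j$ that are not captured by $Z$ and have $k\in N_j(X)$. Consider the condition
$$\text{for each }k:\quad\text{if }p_{i_j(X)j}>0\text{ for some }j\in K_k,\ \text{ then }\sum_{j\in K_k}p_{kj}\le g_k-1.\tag{4}$$
Let $a_{kj}$ be the indicator of $j\in K_k$, and let $a'_{kj}$ be the indicator of "$j\in K_k$ and $p_{i_j(X)j}>0$". Both are linear in $s$. Condition (4) is therefore the linear system
$$\sum_{j}p_{kj}a_{kj}\le g_k-1+(M+1)(1-a'_{kj_0}),\qquad j_0\in J,\quad g_k<\infty .$$
Denote by $H_0(y)$ the maximum of $L(X,Z)$ over extensions $X$ and sets $Z$ satisfying (4).

**Lemma 1.** *If $Z$ is a noncooperative reply to $X$, then (4) holds.*

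**Proof.** Suppose that (4) fails for $k$. Then $k\notin Z$ and $\sum_{j\in K_k}p_{kj}\ge g_k$. Adding $k$ to $Z$ captures $K_k$ and does not reduce the Follower's revenue from other consumers. Thus $Z\cup\{k\}$ is also a reply. It gives the Leader strictly less, a contradiction. □

**Lemma 2.** *Let $X$ be an extension of $y$ and let $(X,Z)$ satisfy (4). If $j$ is not captured, $i=i_j(X)$ and $p_{ij}>0$, then $i\in I_j$.*

**Proof.** We have $i\notin I^0$. The set $N(i)=N_j(X)$ is disjoint from $X\cup Z$, and hence from $I^1$.

Take $k\in N(i)$ and $j'\in J(k,i)$. The set $N_{j'}(I^1\cup\{i\})$ lies in $N(i)$, so it is disjoint from $X\cup Z$. Since $I^1\cup\{i\}\subseteq X$, this set equals $N_{j'}(X)$. Consequently $j'\in K_k$.

Thus $J(k,i)\subseteq K_k$. Also $j\in K_k$, so (4) gives $\sum_{j'\in J(k,i)}p_{kj'}<g_k$. □

**Theorem 1.** *For all data and every partial solution $y$,*
$$L^*(y)\le H_0(y)\le B(y).$$
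*If profits are monotone and $(X,Z)$ attains $H_0(y)$, then*
$$H_0(y)\le L(X,Z')+g(Z')\quad\text{for every }Z'\subseteq I.$$
*In particular, for monotone profits the compact bound $H_0$ has error 1 at every level.*

**Proof.** The first two inequalities follow from Lemmas 1 and 2. A consumer captured by $Z'$ but not by $Z$ belongs to $K_k$ for some $k\in Z'$. Hence
$$R(X,Z)-R(X,Z')\le\sum_{k\in Z'}\sum_{j\in K_k}p_{i_j(X)j}.$$
Each inner sum is either zero or, by monotonicity and (4), smaller than $g_k$. □

### 3.2. An example

The following construction will be used again in Section 5. Let $\Gamma$ be a planar graph whose vertices are facilities. To *attach* a consumer to a vertex or an edge of $\Gamma$, place it at a new vertex. Join this vertex by unit edges to the given vertex, or to the two ends of the given edge. Join it also, by an edge of length 2, to a new facility called its *guard*.

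The edges of $\Gamma$ are not part of the network. If each of them receives one consumer, the network is planar. Suppose that the Leader opens exactly the guards. Then a consumer is captured precisely when $Z$ contains a vertex to which it is joined by a unit edge, since all other facilities except its guard are at distance at least 3.

Let $\Gamma$ be the graph of the cube, and attach a consumer of weight 2 to each of its 12 edges. Put $f_i=0$ and $g_i=5$, and let $y$ open exactly the guards. Then $M=24$.

- For the guard $i$ of consumer $j$, each $J(k,i)$ equals $\{j\}$. Hence $i\in I_j$ and $B(y)=24$.
- Condition (4) says that $Z$ dominates the cube. A dominating set contains two nonadjacent vertices and so covers at least six edges. An antipodal pair covers exactly six. Hence $H_0(y)=12$.
- We have $F\le\min(6|Z|,24)-5|Z|\le4$, with equality only for a cover of all edges by four vertices. Such a cover exists, so $L^*(y)=0$.

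Thus $B$ can be wrong by the entire market, and the one-facility test (4) by half of it. The bound of Section 4.1 is exact on this example.

## 4. Upper bounds on networks

For a nonempty set $W\subseteq I$, label each vertex of the network by its nearest facility in $W$, breaking ties by smaller index. Each $k\in W$ is its own label.

**Lemma 3.** *(a) All vertices on a shortest path from a vertex to its label have that label.*

*(b) Let $G_W$ be the minor of $G$ obtained by contracting each label class to its label. For all $X$ and $j$, the set $N_j(X)\cap W$ is empty or connected in $G_W$.*

**Proof.** Let $u$ lie on a shortest path from $v$ to $k\in W$, and let $l$ be the label of $u$. Then
$$d(v,l)\le d(v,u)+d(u,l)\le d(v,u)+d(u,k)=d(v,k).$$
Equality forces $d(u,l)=d(u,k)$, and hence $l\le k$. So $v$ ranks $l$ at least as high as $k$.

Taking $k$ to be the label of $v$ proves (a), and shows that label classes are connected. For (b), let $v$ be the vertex of $j$ and let $k\in N_j(X)\cap W$. The labels along a shortest path from $v$ to $k$ form a walk in $G_W$ from $i_j(W)$ to $k$, and they all lie in $N_j(X)$. □

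### 4.1. Networks of bounded treewidth

Assume that profits are monotone, and put
$$\Phi(X,Z)=(M+1)F(X,Z)-R(X,Z).$$
Since $F$ is an integer and $0\le R\le M$, the maximizers of $\Phi(X,\cdot)$ are exactly the noncooperative replies to $X$. For $k\in I\cup\{0\}$ define
$$q_j(k)=\begin{cases}(M+1)p_{kj},&k\in N_j(X),\\ -p_{i_j(X)j},&\text{otherwise.}\end{cases}$$
Then $k\succ_j l$ implies $q_j(k)\ge q_j(l)$, and
$$\Phi(X,Z)=\sum_jq_j(i_j(Z))-(M+1)g(Z).$$

For each facility $k$ and each vertex $v\ne k$, fix a neighbor $\mathrm{next}(v,k)$ of $v$ on a shortest path to $k$. A *labeling* $\sigma$ of a set of vertices assigns to each of them either $0$ or a facility of finite Follower's cost. It is *consistent* if
$$\sigma(v)=k\notin\{0,v\}\quad\Longrightarrow\quad\sigma(\mathrm{next}(v,k))=k$$
whenever both vertices are in the set. Let $\varphi_v(k)$ be the sum of $q_j(k)$ over the consumers at $v$, reduced by $(M+1)g_k$ if $v$ is the facility $k$. Each $\varphi_v(k)$ is an affine function of the variables (3).

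**Lemma 4.** *For every $X$, the maximum of $\sum_v\varphi_v(\sigma(v))$ over consistent labelings of $V$ equals $\max_Z\Phi(X,Z)$.*

**Proof.** Given $Z$, label each vertex by its nearest facility in $Z$, or by $0$ if $Z$ is empty. This labeling is consistent by Lemma 3(a), and its value is $\Phi(X,Z)$.

Conversely, let $\sigma$ be consistent and put $Z=\{k\in I\mid\sigma(k)=k\}$. Following the path given by $\mathrm{next}$ shows that every nonzero label in use belongs to $Z$. So a consumer $j$ at $v$ has $q_j(\sigma(v))\le q_j(i_j(Z))$. The value of $\sigma$ is therefore at most $\Phi(X,Z)$. □

Let $G$ have treewidth at most a fixed $t$. By [16], one can find in polynomial time a rooted tree decomposition with $O(|V|)$ bags $V_\tau$ of size at most $t+1$. Let $S_\tau$ be the intersection of $V_\tau$ with its parent bag, taken to be empty at the root. Allot each vertex to one bag containing it.

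Introduce a real variable $\pi_\tau(\omega)$ for each labeling $\omega$ of $S_\tau$, and write $\pi$ for the single variable of the root. For every node $\tau$ and every consistent labeling $\sigma$ of $V_\tau$, impose
$$\pi_\tau(\sigma|_{S_\tau})\ \ge\sum_{v\text{ allotted to }\tau}\varphi_v(\sigma(v))+\sum_{\tau'\text{ child of }\tau}\pi_{\tau'}(\sigma|_{S_{\tau'}}).\tag{5}$$

**Lemma 5.** *For fixed $X$, the least value of $\pi$ permitted by (5) is $\max_Z\Phi(X,Z)$.*

**Proof.** Take a consistent labeling of $V$ and add the inequalities (5) for its restrictions to all bags. All variables except $\pi$ cancel. By Lemma 4, $\pi\ge\max_Z\Phi(X,Z)$.

For the converse, work from the leaves upward. Set $\pi_\tau(\omega)$ to the largest right-hand side of (5) over consistent $\sigma$ extending $\omega$, or to $-C$ if there is none. This solves (5).

The bags containing a vertex form a subtree, and every edge lies in a bag. Hence compatible consistent labelings of all bags are the same thing as a consistent labeling of $V$. One exists, namely the zero labeling. For large $C$ the values $-C$ therefore play no part in the maximum at the root, and $\pi$ equals the maximum in Lemma 4. □

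Consider the estimational problem of maximizing $L(X,Z)$ over extensions $X$ and sets $Z$, subject to (3), (5) and
$$\Phi(X,Z)\ge\pi.\tag{6}$$

**Theorem 2.** *For monotone profits on a network of treewidth at most a fixed $t$, this problem has $O(|V|(m+1)^{t+1}+nm^3)$ variables and constraints. Its value is exactly $L^*(y)$, for arbitrary fixed costs and every $y$.*

**Proof.** The size follows from (3) and (5). By Lemma 5, a pair $(X,Z)$ can be completed to a feasible solution if and only if $Z$ maximizes $\Phi(X,\cdot)$. This holds if and only if $Z$ is a noncooperative reply. □

### 4.2. Networks with an excluded minor

Assume now that profits are linear, that $G$ has no $K_h$ minor, and that all finite $g_k$ lie in $[\gamma,\kappa\gamma]$ with $\gamma>0$. For an integer $r\ge2$, add to the problem defining $H_0$ the conditions
$$F(X,Z)\ge F(X,(Z\setminus D)\cup A)\tag{7}$$
for all disjoint $A,D\subseteq I$ with $|A|+|D|\le r$ and $g(A)<\infty$. Each condition is linear after introducing a copy of (3) in which $z_k$ is replaced by 1 on $A$ and by 0 on $D$. Denote the resulting value by $H_r(y)$. Replies satisfy (7), so for fixed $r$ this is a compact upper bound.

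We use the following form of the separator theorem [17,18]; see also [12]. There is a constant $c_h\ge1$ such that, for every $r\ge2$, the edges of any $K_h$-minor-free graph with $N$ vertices can be partitioned into regions with two properties:

- each region has at most $r$ vertices;
- the number of boundary vertices, summed over the regions, is at most $c_hN/\sqrt r$.

Here a boundary vertex is one that lies in more than one region. Put $\delta=c_h\kappa/\sqrt r$.

**Lemma 6.** *If $X\neq\emptyset$ and $(X,Z)$ satisfies (7), then every $Z'$ of finite cost satisfies*
$$R(X,Z)+g(Z)\le R(X,Z')+g(Z')+\delta\,(g(Z)+g(Z')).$$

**Proof.** Since $X\ne\emptyset$, we have $F=M-R-g$. Put $W=Z\cup Z'$. If $|W|\le r$, the claim follows directly from (7).

Otherwise divide the connected graph $G_W$ into regions. Let $U_a$ be the vertex set of region $a$, and let $Q_a$ be its set of non-boundary vertices. Put
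$$Z_a=(Z\setminus Q_a)\cup(Z'\cap U_a).$$
This set differs from $Z$ in at most $r$ facilities. Summing (7) over the regions gives
$$0\le\sum_a\big(g(Z_a)-g(Z)\big)+\sum_a\big(R(X,Z_a)-R(X,Z)\big).\tag{8}$$

Every non-boundary vertex lies in exactly one region. The first sum in (8) is therefore at most
$$g(Z')-g(Z)+\sum_ag(U_a\setminus Q_a),$$
and
$$\sum_ag(U_a\setminus Q_a)\le\kappa\gamma c_h|W|/\sqrt r\le\delta\,(g(Z)+g(Z')).$$

It remains to show that the second sum in (8) is at most $R(X,Z')-R(X,Z)$. We do this for each consumer $j$ separately. Put $Y=N_j(X)\cap W$.

Suppose that $Z$ does not capture $j$. Then no term contributed by $j$ is positive. If $Z'$ captures $j$, then some $Z_a$ does too, and that term equals $-b_j$.

Suppose that $Z$ captures $j$. If $Z_a$ does not, then $\emptyset\ne Y\cap Z\subseteq Q_a$ and $Y\cap Z'\cap U_a=\emptyset$. This can happen for at most one $a$. We claim that in this case $Z'$ does not capture $j$ either. Otherwise $Y$ has a vertex outside $U_a$, and hence outside $Z$. By Lemma 3(b), some edge joins $Y\cap Z$ to $Y\setminus Z\subseteq Z'$. All edges at a vertex of $Q_a$ belong to region $a$, so $Y\cap Z'\cap U_a\neq\emptyset$, a contradiction. □

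**Theorem 3.** *Fix $h$, $\kappa$, $\lambda>1$ and $0<\alpha\le1$, and put*
$$r=\left\lceil\left(\frac{2c_h\kappa\lambda}{\alpha(\lambda-1)}\right)^2\right\rceil.$$
*For linear profits on $K_h$-minor-free networks with all finite $g_k$ in $[\gamma,\kappa\gamma]$, we have $L^*(y)\le H_r(y)\le B(y)$. Moreover, if $(X,Z)$ attains $H_r(y)$, then*
$$H_r(y)\le L(X,Z')+\alpha g(Z')$$
*for every $\lambda$-reply $Z'$ to $X$. The Leader's costs are arbitrary.*

**Proof.** Lemma 1 and (7) give $L^*\le H_r\le H_0$, and $H_0\le B$ by Theorem 1.

Put $e=R(X,Z)-R(X,Z')$. We may assume that $e>0$, so $X\ne\emptyset$. Since $Z'$ is a $\lambda$-reply,
$$R(X,Z')+\lambda g(Z')\le R(X,Z)+\lambda g(Z),$$
that is, $g(Z)\ge g(Z')-e/\lambda$. We have $\delta\le\alpha(\lambda-1)/(2\lambda)<1$, so Lemma 6 yields
$$e\le(1+\delta)g(Z')-(1-\delta)g(Z)\le2\delta g(Z')+e/\lambda .$$
Hence $e\le2\delta\lambda\,g(Z')/(\lambda-1)\le\alpha g(Z')$. □

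When every vertex is a facility, as in the tests of [1], the error term can be absorbed into the data. Write $L^*(y;f,g)$ to show the dependence on the costs.

**Corollary 1.** *Fix $h$, $\kappa$, $\Delta$ and $0<\varepsilon<1$. Consider linear profits on $K_h$-minor-free networks of maximum degree at most $\Delta$, with $I=V$, $f_i\ge\gamma$ and $g_i\in[\gamma,\kappa\gamma]$ for all $i$. There is a compact bound $H$ with*
$$L^*(y;f,g)\le H(y)\le L^*\big(y;(1-\varepsilon)f,(1+\varepsilon)g\big).$$

**Proof.** Apply Theorem 3 with $\lambda=1+\varepsilon$ and $\alpha=\varepsilon/(\kappa\Delta)$. If $X=\emptyset$, then $H(y)=0$ and the claim is clear.

Otherwise, by opening all neighbors of $X$ outside $X$, the Follower captures every consumer not located in $X$. No set captures more. So a $\lambda$-reply $Z'$ costs no more than this set, and
$$\alpha g(Z')\le\alpha\kappa\gamma\Delta|X|\le\varepsilon f(X).$$
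Hence $H(y)\le R(X,Z')-(1-\varepsilon)f(X)$ for a noncooperative $\lambda$-reply $Z'$. □

## 5. Limits on the accuracy of upper bounds

### 5.1. Planar networks

We reduce from the following $\Sigma_2^P$-complete problem [19]. Given a Boolean circuit $C(\xi,\zeta)$ with $\xi=(\xi_1,\dots,\xi_\ell)$, decide whether some $\xi$ has $C(\xi,\zeta)=0$ for all $\zeta$.

Introduce a variable for each gate, with $u$ for the output gate, and express the gate relations by clauses of at most three literals. Lichtenstein's crossover construction [13] adds variables and makes the variable–clause incidence graph planar. An assignment of the old variables satisfies the old formula if and only if it extends to a satisfying assignment of the new one. Thus every $\xi$ extends to a satisfying assignment. It extends to one with $u=1$ exactly when $C(\xi,\zeta)=1$ for some $\zeta$.

As in [13], form a planar graph $\Gamma_0$ with edge set $E_0$. Each variable becomes a sufficiently long even cycle, whose vertices are marked alternately by its two literals. Each clause becomes a clique on its literals. Each clique vertex is joined to a separate cycle vertex marked by the same literal.

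A vertex cover of $\Gamma_0$ contains at least half of each cycle and at least all but one vertex of each clique. Call it *tight* if equality holds everywhere. On each cycle, a tight cover consists of the vertices of one literal. Declaring these literals true gives a satisfying assignment, and every satisfying assignment arises in this way.

**Theorem 4.** *Fix $\beta<1$. Suppose that*
$$L^*(y)\le H(y)\le L^*(y)+\beta M$$
*for all planar networks with linear profits and equal Follower's costs, and all $y$. Then computing $H$ is $\Sigma_2^P$-hard. Hence $H$ is not compact unless $\mathrm{NP}=\mathrm{coNP}$. Nor can it be computed in polynomial time with an oracle for mixed-integer programming, unless the polynomial hierarchy collapses.*

**Proof.** Choose cycle vertices $\xi_i^+,\xi_i^-,u^+,u^-$ marked by $\xi_i,\neg\xi_i,u,\neg u$. For a large integer $T$, add to $\Gamma_0$ pendant vertices $w_1,\dots,w_T$ adjacent to $u^-$. All facilities cost the Follower $\gamma=T+1$ and cost the Leader nothing. Attach consumers as in Section 3.2, with the following weights:

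- $2\gamma$ to each edge of $\Gamma_0$;
- $1$ to each $\xi_i^+$ and $2$ to each $\xi_i^-$;
- $T$ to $u^+$ and to each $w_l$;
- $1$ to each edge $w_lu^-$.

Join the consumer attached to $\xi_i^-$ by an edge of length $1/2$ to a new facility, called *switch* $i$. A switch is at distance more than 2 from every other consumer. If the network is disconnected, link its components by long edges, preserving planarity.

Let $y$ open the guards, close the vertices of $\Gamma_0$ and the $w_l$, and leave the switches free. Extensions correspond to vectors $\xi$, with $\xi_i=1$ when switch $i$ is open.

Consider a reply $Z$. It contains no guard. It contains no switch either, since a switch earns at most $2<\gamma$. It covers every edge of $\Gamma_0$, since $2\gamma>\gamma$. Opening $w_l$ changes the Follower's profit by $-1$ if $u^-\in Z$, and by $0$ otherwise. Write $Z_0$ for the part of $Z$ in $\Gamma_0$, and use brackets for indicators. With an optimal choice of the $w_l$, the profit is
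$$2\gamma|E_0|-\gamma|Z_0|+T\big([u^+\in Z]+[u^-\in Z]\big)+\sum_i\big([\xi_i^+\in Z]+2(1-\xi_i)[\xi_i^-\in Z]\big).$$

Apart from the constant, this is a sum of separate contributions of the cycles and cliques. Taking more than half of a cycle costs at least $\gamma$ extra. It gains at most $T<\gamma$ over the better alternating half. On the cycle of $\xi_i$, the better half is the one agreeing with the Leader's value of $\xi_i$. On every other cycle the two halves are equally good.

A tight cover agreeing with $\xi$ exists, and it maximizes all contributions simultaneously. The possible sets $Z_0$ are therefore exactly the tight covers agreeing with $\xi$.

Suppose that some $\xi$ has $C(\xi,\zeta)=0$ for all $\zeta$. Every reply to this $\xi$ contains $u^-$, and hence no $w_l$. Thus $L^*(y)\ge T^2$.

Otherwise, for every $\xi$ there is a reply containing $u^+$ and all the $w_l$. It captures everything except possibly the consumers attached to the $\xi_i^\pm$. Thus $L^*(y)\le3\ell$.

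Finally,
$$M=T^2+2T+2(T+1)|E_0|+3\ell .$$
If $T$ is a large enough multiple of $|E_0|+\ell$, depending only on $\beta$, then $3\ell+\beta M<T^2$. So the circuit problem has answer yes if and only if $H(y)\ge T^2$. The two consequences stated are $\Sigma_2^P\subseteq\mathrm{NP}$ and $\Sigma_2^P\subseteq\mathrm{P}^{\mathrm{NP}}$, respectively. □

The same proof shows that monotonicity cannot be dropped from Theorem 2, even on trees. Join a new center to every vertex of $\Gamma_0$ and every $w_l$ by an edge of length 10. Move each consumer attached to an edge to the center, deleting its old vertex and its guard. Let it pay its weight at the two ends of that edge and zero elsewhere. The network is now a tree, while $F$, $M$ and both estimates of $L^*(y)$ are unchanged.

### 5.2. Arbitrary networks

We use the following form of Feige's theorem [14], due to Feige, Lovász and Tetali [15]. Consider hypergraphs with $\nu\rho$ vertices, in which every hyperedge has $\rho$ vertices and every vertex has degree $D$. There are $\nu D$ hyperedges. For all fixed $c_0,\eta>0$, it is NP-hard to distinguish two cases:

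(a) some $\nu$ vertices meet all hyperedges;

(b) for every $k\le c_0\nu$, any $k$ vertices miss at least a fraction $(1-1/\nu)^k-\eta$ of the hyperedges.

We may assume that $\nu$ exceeds any given constant, since otherwise (a) can be tested by enumeration.

**Theorem 5.** *Fix $\lambda\ge1$ and $0\le\beta<1/\lambda$. Unless $\mathrm{NP}=\mathrm{coNP}$, no compact bound satisfies*
$$L^*(y)\le H(y)\le L_\lambda^*(y)+\beta M$$
*on all networks with linear profits and equal Follower's costs. This holds even when $y$ fixes no variable.*

**Proof.** Choose rationals $\beta<\beta'<c<1/\lambda$, and put $c_0=1/c$. The facilities are the vertices of the hypergraph and one further facility $o$. Each hyperedge is a consumer of weight 1, joined to its vertices by unit edges and to $o$ by an edge of length 2. Thus $M=\nu D$.

Every facility costs the Follower $cD$; a common scaling makes the data integral. The Leader pays nothing for $o$ and has infinite cost elsewhere. So the Leader's optimum is its revenue from $X=\{o\}$, which is the number of hyperedges missed by $Z$.

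In case (a), a Follower with costs $\lambda g$ earns at most
$$\min(|Z|,\nu)D-\lambda cD|Z|\le\nu D(1-\lambda c).$$
Equality is attainable and requires meeting all hyperedges. Hence $L_\lambda^*(y)=0$ and $H(y)\le\beta M$.

In case (b), let a reply for the costs $g$ have $s\nu$ vertices and miss a fraction $\mu$ of the hyperedges. Its profit is $M(1-\mu-cs)\ge0$, so $s\le c_0$. For large $\nu$, condition (b) gives
$$v:=\mu+2\eta\ge e^{-s}.$$

On the other hand, $\lceil\nu\ln(1/c)\rceil$ independent uniformly random vertices miss each hyperedge with probability at most $c$. Comparing the reply with this random set gives, for large $\nu$,
$$\mu+cs\le c-c\ln c+\eta .$$
Since $s\ge-\ln v$, we obtain
$$v-c\ln v\le c-c\ln c+3\eta .$$
The function $v-c\ln v$ is strictly decreasing on $(0,c]$. So for $\eta$ small enough, depending only on $c$ and $\beta'$, we have $\mu\ge\beta'$. Hence $H(y)\ge L^*(y)\ge\beta'M$.

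The NP predicate $H(y)\ge\beta'M$ therefore holds in case (b) and fails in case (a). This gives $\mathrm{coNP}\subseteq\mathrm{NP}$. □

### 5.3. The classification

Let $\mathcal G$ be a minor-closed class of graphs, and fix $\lambda\ge1$ and $\kappa\ge1$. Consider all instances with linear profits on networks from $\mathcal G$ whose finite Follower's costs are positive and differ by a factor of at most $\kappa$. Let $\alpha^*$ be the infimum of those $\alpha\ge0$ for which some compact bound has error $\alpha$ at level $\lambda$ on these instances.

**Theorem 6.** *If $\mathcal G$ has bounded treewidth, or if $\lambda>1$ and $\mathcal G$ is not the class of all graphs, then $\alpha^*=0$. In every other case, assuming $\mathrm{NP}\neq\mathrm{coNP}$, we have $\alpha^*=1$, and this value is attained by $H_0$.*

**Proof.** For $\lambda=1$ and bounded treewidth, apply Theorem 2. Every minor-closed class other than the class of all graphs excludes some $K_h$. So for $\lambda>1$, Theorem 3 applies to every such class, including those of bounded treewidth.

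In the remaining cases, $\alpha^*\le1$ by Theorem 1. A minor-closed class of unbounded treewidth contains all planar graphs [20]. For $\lambda=1$, inequality (2) and Theorem 4 therefore exclude every $\alpha<1$. For $\lambda>1$ and the class of all graphs, use (2) and Theorem 5 with $\beta=\alpha/\lambda$. □

## 6. Conclusions

The upper bound of [1] can be replaced, for all data, by a compact bound that is at least as strong. For monotone profits the new bound has an accuracy guarantee, whose constant no compact bound can improve in general unless $\mathrm{NP}=\mathrm{coNP}$. Under the same assumption, and for monotone profits, a minor-closed class of networks admits an exact compact bound if and only if its treewidth is bounded.

These results concern the size and accuracy of estimational problems, not the time needed to solve them. The programs of Section 4 grow quickly with $t$ and $r$, and we report no computational experiments. We do not know whether Theorem 3 remains true without a bound on the ratio of the Follower's costs. We also do not know whether the constant $1/\lambda$ of Theorem 5, for $\lambda>1$, can be beaten by solving polynomially many integer programs instead of one.

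## References

[1] Beresnev V. Branch-and-bound algorithm for a competitive facility location problem. Computers & Operations Research 2013;40:2062–70.

[2] Beresnev VL. Upper bounds for objective functions of discrete competitive facility location problems. Journal of Applied and Industrial Mathematics 2009;3:419–32.

[3] Beresnev V, Melnikov A. Approximation of the competitive facility location problem with MIPs. Computers & Operations Research 2019;104:139–48.

[4] Beresnev VL, Melnikov AA. Additional constraints for dynamic competitive facility location problem. Journal of Applied and Industrial Mathematics 2023;17:483–90.

[5] Xiao Z, Lv W, Chen WK, Dai YH. An efficient delayed variable-and-constraint generation framework for the sequential competitive facility location problem. arXiv:2612.08849; 2026.

[6] Mel'nikov AA. Computational complexity of the discrete competitive facility location problem. Journal of Applied and Industrial Mathematics 2014;8:557–67.

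[7] Shi X, Prokopyev OA, Ralphs TK. Mixed integer bilevel optimization with a $k$-optimal follower: a hierarchy of bounds. Mathematical Programming Computation 2023;15:1–51.

[8] Gurevich Y, Stockmeyer L, Vishkin U. Solving NP-hard problems on graphs that are almost trees and an application to facility location problems. Journal of the ACM 1984;31:459–73.

[9] Martin RK, Rardin RL, Campbell BA. Polyhedral characterization of discrete dynamic programming. Operations Research 1990;38:127–38.

[10] Lozano L, Bergman D, Cire AA. Network relaxations for discrete bilevel optimization under linear interactions. arXiv:2407.18193; 2024.

[11] Mustafa NH, Ray S. Improved results on geometric hitting set problems. Discrete & Computational Geometry 2010;44:883–95.

[12] Cohen-Addad V, Klein PN, Mathieu C. Local search yields approximation schemes for $k$-means and $k$-median in Euclidean and minor-free metrics. SIAM Journal on Computing 2019;48:644–67.

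[13] Lichtenstein D. Planar formulae and their uses. SIAM Journal on Computing 1982;11:329–43.

[14] Feige U. A threshold of $\ln n$ for approximating set cover. Journal of the ACM 1998;45:634–52.

[15] Feige U, Lovász L, Tetali P. Approximating min sum set cover. Algorithmica 2004;40:219–34.

[16] Bodlaender HL. A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM Journal on Computing 1996;25:1305–17.

[17] Frederickson GN. Fast algorithms for shortest paths in planar graphs, with applications. SIAM Journal on Computing 1987;16:1004–22.

[18] Alon N, Seymour P, Thomas R. A separator theorem for nonplanar graphs. Journal of the American Mathematical Society 1990;3:801–8.

[19] Stockmeyer LJ. The polynomial-time hierarchy. Theoretical Computer Science 1976;3:1–22.

[20] Robertson N, Seymour PD. Graph minors. V. Excluding a planar graph. Journal of Combinatorial Theory, Series B 1986;41:92–114.
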